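# The Number of Concepts Needed to Approach the Malicious Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** With randomized hypotheses, every class of finite VC dimension can be learned with accuracy $\epsilon$ at any malicious noise rate $2\epsilon/(1+2\epsilon)-\Delta$, $\Delta>0$. We determine how many concepts of the class such a hypothesis must evaluate when their values may be combined arbitrarily. For $\epsilon\le 1/4$ and confidence parameter $\delta\le\Delta/\epsilon$, the worst case over classes of dual VC dimension at most $d^*$, where $d^*\ge3$, is

$$\Theta\Big(\min\big\{\epsilon/\Delta,\ \sqrt{d^*\epsilon/\Delta}\big\}\Big).$$

Over classes of VC dimension at most $d$, where $d\ge4$, the same holds with $2^d$ in place of $d^*$. For unions of two intervals the answer is $\Theta(\sqrt{\epsilon/\Delta})$. Earlier general strategies combine concepts by polynomials of bounded degree. In the same parameter range, for each fixed degree and each $\kappa>0$, we give a class of finite VC dimension on which such hypotheses need $\Omega((\epsilon/\Delta)^{1-\kappa})$ concepts. The lower bounds hold for every sample size. The upper bound uses a sample polynomial in $d$ and $1/\Delta$ against the adversary of Kearns and Li, and comes with no bound on running time.

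**Key Words and Phrases:** Malicious noise, randomized hypotheses, dual VC dimension, sparse aggregation

## 1. Introduction

A learner facing corrupted data can gain by consulting several concepts instead of trusting one. In Valiant's model of malicious noise, each example is handed to an adversary with probability $\eta$ [Valiant 1985]. Kearns and Li [1993] showed that deterministic hypotheses of accuracy $\epsilon$ then require $\eta<\epsilon/(1+\epsilon)$. For randomized hypotheses, Cesa-Bianchi, Dichterman, Fischer, Shamir, and Simon [1999] identified the larger limit $\eta_{\rm rand}=2\epsilon/(1+2\epsilon)$. Their algorithm SIH combines at most three concepts of the target class and tolerates the rate $c\epsilon/(1+c\epsilon)$ for every $c<7/6$. They asked whether every $c<2$ is possible.

Blanc [2026] answered this question positively. At rate $\eta_{\rm rand}-\Delta$, his algorithm collects $O(1/\Delta)$ concepts and outputs a mixture of majority votes, each over at most seven of them. He also showed that mixtures of single concepts do not reach the limit. Thus the hypothesis grows as the noise rate approaches $\eta_{\rm rand}$. We ask how fast it has to grow on a class of given dimension.

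Call a randomized hypothesis a rule of *size* $k$ if it depends on the instance only through the values of $k$ concepts of the class. The first part of this paper proves lower bounds on the size. They hold for any number of examples, provided that $\epsilon\le1/4$ and the confidence parameter satisfies $\delta\le\Delta/\epsilon$. There are classes of dual VC dimension at most $d^*$ that need size $\Omega(\min\{\epsilon/\Delta,\sqrt{d^*\epsilon/\Delta}\})$, for each $d^*\ge3$ (Theorem 3.2). Unions of two intervals already need size $\Omega(\sqrt{\epsilon/\Delta})$ (Theorem 3.3). For rules that are polynomials of bounded degree in the concept values, as those of SIH and of Blanc are, the exponent can be pushed arbitrarily close to $1$ on a class of finite VC dimension (Theorem 3.4).

In the second part we show that size $O(\min\{\epsilon/\Delta,\sqrt{d^*\epsilon/\Delta}\})$ suffices for every class (Theorem 4.1). The worst case is thereby determined up to absolute constants, in terms of either the VC dimension or its dual (Corollary 4.2). For each fixed class the upper bound improves the $O(1/\Delta)$ concepts of Blanc quadratically, and by Theorem 3.4 no rule of bounded degree can do so in general. The improvement concerns the size only. Blanc's algorithm has a smaller sample bound and is efficient given a minimum disagreement oracle, whereas we do not bound the running time.

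Several of our tools come from elsewhere. The lower bounds use the indistinguishability method of Kearns and Li. The potential in Section 4 adapts Blanc's approach, and the term $\epsilon/\Delta$ is the usual rate for the Frank–Wolfe duality gap [Jaggi 2013]. Approximating a mixture by sampling is Maurey's method [Pisier 1981]. The dual VC dimension was used to sparsify votes by Moran and Yehudayoff [2016], and it governs the number of oracle calls in learning under test-time perturbations [Montasser 2026]. Closest in spirit is the work of Alon et al. [2023], who showed that boosting needs fewer weak hypotheses if majority votes are replaced by arbitrary functions.

Our square root comes from two further steps. We apply the predictor of Haussler et al. [1994] to the dual class, to guess the values of the concepts that are *not* evaluated, and use these guesses as a control variate. We then remove the remaining error in rounds of geometrically decreasing cost.

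## 2. Definitions and Notation

Let $\mathscr C$ be a class of $\{0,1\}$-valued functions on a domain $X$. Its VC dimension is denoted by $d$. Its *dual VC dimension* $d^*$ is the largest number of concepts that take all possible joint values on $X$. We assume $1\le d,d^*<\infty$ and the usual measurability conditions.

A target $C\in\mathscr C$ and a distribution $D$ on $X$ generate independent examples $(x_t,C(x_t))$. Each is marked independently with probability $\eta$, and an adversary replaces the marked ones. The *malicious adversary* of Cesa-Bianchi et al. [1999] sees the whole sample before acting. The *KL-adversary* of Kearns and Li acts sequentially, without seeing later examples or marks. An *oblivious* adversary is a KL-adversary that draws its replacements independently from a fixed distribution.

A *coin rule* is a function $F:X\to[0,1]$, giving the probability of predicting 1. Its error is $\mathrm{err}(F)=\mathbf E_{x\sim D}|F(x)-C(x)|$. It has *size* $k\ge1$ if

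$$F(x)=\varphi(C_1(x),\dots,C_k(x))$$

for some $C_1,\dots,C_k\in\mathscr C$ and some $\varphi:\{0,1\}^k\to[0,1]$. It has size $k$ and *degree* $t$ if $\varphi$ can be taken to be a polynomial of degree at most $t$. The learner chooses both the concepts and $\varphi$ after seeing the sample.

Throughout, $0<\epsilon\le1/4$ and $\eta=\eta_{\rm rand}-\Delta$ with $0<\Delta\le\eta_{\rm rand}$. We will use the identity

$$2\epsilon(1-\eta)=\eta+(1+2\epsilon)\Delta. \tag{1}$$

A possibly randomized algorithm, which knows $\epsilon,\delta,\Delta$, *learns $\mathscr C$ with size $k$* if it always outputs a rule of size $k$ and, for all $C$, $D$, and adversaries of the type considered, achieves $\mathrm{err}(F)<\epsilon$ with probability at least $1-\delta$. The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

## 3. Lower Bounds on the Size of Coin Rules

The three results of this section come from one construction. All of them hold against oblivious adversaries and for every sample size. In this section the labels $0,1$ are written as $-1,+1$, and a coin rule $F$ is represented by $h=2F-1$.

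### 3.1. A General Lower Bound

An *$(N,p)$-system*, where $p>0$, consists of a finite probability space $\Omega$ and functions $\psi_1,\dots,\psi_N:\Omega\to\{-1,0,1\}$ such that, for all $a$ and $a'$,

$$\mathbf E\,\psi_a=\mathbf E\,|\psi_{a'}|\psi_a=0,\qquad \mathbf E\,\psi_a\psi_{a'}=p\cdot\mathbf 1[a=a'].$$

Adjoin an independent fair bit $b$, and write $\langle f,g\rangle=\mathbf E\,fg$ for functions on $\Omega\times\{0,1\}$. With each index $a$ we associate three *patterns*:

$$\psi_a,\qquad -\psi_a\mathbf 1[b=0],\qquad -\psi_a\mathbf 1[b=1].$$

The last two are called *reversed*. For a pattern $\pi$ and a *default* $\sigma\in\{-1,1\}$, the concept $\pi^\sigma$ equals $\pi$ on the support of $\pi$ and equals $\sigma$ elsewhere. On one additional point $x_0$, all these concepts equal $+1$.

The adversary will bias the labels slightly towards every $\psi_a$. A rule that ignores some $\psi_a$ must make up for this by following the bias elsewhere. It then does badly against some reversed pattern.

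**Lemma 3.1.** *Suppose that $X$ contains $(\Omega\times\{0,1\})\cup\{x_0\}$ and that the $6N$ concepts of an $(N,p)$-system are restrictions of members of $\mathscr C$. Let $A$ be an algorithm each of whose outputs $h$ satisfies $\langle h,\psi_a\rangle=0$ for some $a$. If $\Delta\le\epsilon p/(108N)$ and $\delta\le\Delta/\epsilon$, then $A$ does not learn $\mathscr C$.*

PROOF. Put

$$s=\frac1{12N}\sum_a\psi_a,\qquad \tau=\frac p{24N},\qquad M=\frac{2\eta}{1+\tau}.$$

The assumptions give $\epsilon\le\eta\le1/3$, so $M\le2/3$. Every pattern satisfies $\langle 1-|\pi|,s\rangle=0$. Hence $\langle\pi^\sigma,s\rangle=\langle\pi,s\rangle$. This number is $2\tau$ for $\pi=\psi_a$ and $-\tau$ for a reversed pattern.

Define a distribution $Q$ on examples as follows. With probability $M$, draw $x$ from $\Omega\times\{0,1\}$ and give it a label $y$ of mean $s(x)$. Otherwise return $(x_0,+1)$.

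Let $c$ be one of the $6N$ concepts. The examples that disagree with $c$ have mass $M(1-\langle c,s\rangle)/2$ under $Q$. This is either $\eta$ or $\eta-3M\tau/2$. Declare these examples noisy. In the second case, also declare mass $3M\tau/2$ at $(x_0,+1)$ noisy, which is possible since $3M\tau/2\le1-M$. What remains has mass $1-\eta$ and is labeled by $c$. So there are a distribution $D_c$ and an oblivious adversary for which the target $c$ produces independent examples from $Q$.

For this target and distribution,

$$(1-\eta)\,\mathrm{err}(F)\ \ge\ M\,\mathbf E\Big[\frac{1+cy}2\cdot\frac{1-hy}2\Big]=\frac M4\big(1+\langle c,s\rangle-\langle h,s\rangle-\langle h,c\rangle\big). \tag{2}$$

Fix an output $h$ and let $g=\langle h,s\rangle$. Averaged over $c=\pi^{+1}$ and $c=\pi^{-1}$, the right-hand side of (2) is $(M/4)(1+e(\pi))$, where

$$e(\pi)=\langle\pi,s\rangle-g-\langle h,\pi\rangle .$$

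We claim that $e(\pi)\ge3\tau/2$ for some pattern. If $g\le\tau/2$, take $\pi=\psi_a$ orthogonal to $h$, so that $e(\pi)=2\tau-g\ge3\tau/2$. Suppose that $g>\tau/2$. The average of the $2N$ reversed patterns is $-6s$, so the average of $e$ over them is $-\tau+5g>3\tau/2$. This proves the claim.

Consequently, for at least one of the $6N$ targets,

$$2(1-\eta)\,\mathrm{err}(F)\ \ge\ \eta\,\frac{1+3\tau/2}{1+\tau}\ \ge\ \eta+\frac{\epsilon\tau}3\ \ge\ \eta+\frac32\Delta .$$

By (1), this means $\mathrm{err}(F)\ge\epsilon$. The output of $A$ has the same distribution for all these targets. For one of them, therefore, $A$ fails with probability at least $1/(6N)\ge18\Delta/\epsilon>\delta$. □

**Theorem 3.2.** *For every $n\ge1$ there is a class with $d^*\le2n+1$ and $d\le4+\log_2n$ such that, whenever $\delta\le\Delta/\epsilon$, the size needed to learn it is greater than*

$$\min\left\{\frac{\epsilon}{432\Delta},\ \sqrt{\frac{n\epsilon}{432\Delta}}\right\}.$$

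PROOF. The domain consists of $x_0$ and the triples $(i,z,b)\in\mathbb N\times\{-1,1\}^n\times\{0,1\}$. We call $i$ the block of the point. For $i\in\mathbb N$ and $j\le n$, let $\psi_{ij}$ equal $z_j$ on block $i$ and $0$ on the other blocks. The class consists of the six concepts associated with each $\psi_{ij}$.

We first bound the dimensions. A point other than $x_0$ lies in the supports of $2n$ patterns. At that point, exactly one of the two concepts of each such pattern differs from its default, and no other concept does. If $2n+2$ concepts took all joint values, there would be at least two points at which more than $2n$ of them differ from their defaults. Only $x_0$ can be such a point, so $d^*\le2n+1$.

A shattered set cannot contain $x_0$. If it has $d\ge2$ points, fix two of them. At least $2^{d-1}$ concepts separate these two, and the pattern of each such concept has one of the two in its support. Thus $2^{d-1}\le8n$.

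Now suppose that a learner uses a size $k$ not exceeding the stated bound. Let $N=k+1$ and $r=\lceil N/n\rceil$. Give $\Omega=\{1,\dots,r\}\times\{-1,1\}^n$ the uniform distribution, and select any $N$ of the functions $\psi_{ij}$ with $i\le r$. They form an $(N,p)$-system with $p=1/r\ge\frac12\min\{1,n/k\}$.

For any $k$ concepts, some selected index $(i,j)$ is associated with none of them. On block $i$, a rule built from these concepts does not depend on $z_j$, so it is orthogonal to $\psi_{ij}$. Finally,

$$\Delta\le\frac\epsilon{432}\min\Big\{\frac1k,\frac n{k^2}\Big\}\le\frac{\epsilon p}{108N},$$

and Lemma 3.1 applies. □

### 3.2. A Lower Bound for Unions of Two Intervals

A lower bound on size need not pass to a larger class, since additional concepts may help the learner. The case $n=1$ nevertheless carries over to the class $\mathscr I_2$ of unions of at most two intervals in $[0,1]$.

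**Theorem 3.3.** *If $\delta\le\Delta/\epsilon$, the size needed to learn $\mathscr I_2$ is greater than $\sqrt{\epsilon/(2700\Delta)}$.*

PROOF. Suppose that $k\le\sqrt{\epsilon/(2700\Delta)}$, and let $N=4k+1\le5k$. The first $N$ blocks of the preceding construction with $n=1$ give an $(N,1/N)$-system. Place their $4N$ points $(i,z,b)$ in $(0,1]$ in lexicographic order, and put $x_0=0$.

Apart from $x_0$, each concept of the system differs from its default on one point or on two consecutive points. It is therefore the restriction of a member of $\mathscr I_2$.

Any member of $\mathscr I_2$ is nonconstant on at most four blocks. A rule of size $k$ is thus constant on some block $i$, and so orthogonal to $\psi_{i1}$. Since $\Delta\le\epsilon/(108N^2)$, Lemma 3.1 applies. □

### 3.3. A Lower Bound for Rules of Bounded Degree

The hypotheses of SIH have degree 3. A mixture of majority votes over at most seven concepts has degree 7, however many concepts occur in it. Against such rules, limited independence among the $\psi_a$ is enough, and this permits much larger supports in bounded dimension.

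**Theorem 3.4.** *For all integers $t,\ell\ge1$ there is a class of VC dimension at most $2\binom{\ell+t}{t}+5$ such that, whenever $\delta\le\Delta/\epsilon$, the size needed to learn it with rules of degree $t$ is greater than*

$$\Big(\frac{\epsilon}{108\Delta}\Big)^{\ell/(\ell+1)}-1 .$$

PROOF. Let $K=\binom{\ell+t}t$. For each power of two $q\ge2$, let $\Omega_q=\mathbb F_q^K$ be the space of polynomials $P$ in $\ell$ variables of total degree at most $t$, with the uniform distribution. For $a\in\mathbb F_q^\ell$ put

$$\psi_a(P)=\mathbf 1[P(a)=0]-\mathbf 1[P(a)=1].$$

The domain is the disjoint union of $\{x_0\}$ and the components $\Omega_q\times\{0,1\}$. Each $\psi_a$ is extended by zero to the other components. The class consists of all the associated concepts.

Ignore $x_0$, which belongs to no shattered set. A concept differs from its default on the intersection of one component with an affine subspace of $\mathbb F_q^{K+1}$. A set shattered by the concepts of a given default therefore lies in one component and is affinely independent, so it has at most $K+2$ points. By Lemma A.1, the whole class has VC dimension at most $2K+5$.

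Given $t+1$ distinct points of $\mathbb F_q^\ell$, a product of $t$ affine functions can be made to vanish on any $t$ of them and not on the remaining one. The values of a random $P$ at these points are therefore independent and uniform. Hence the $\psi_a$ are $(t+1)$-wise independent and symmetric, with $\mathbf E\psi_a^2=2/q$.

Suppose that $N=k+1\le(\epsilon/(108\Delta))^{\ell/(\ell+1)}$. Let $q$ be the least power of two with $q^\ell\ge N$. Any $N$ of the functions $\psi_a$ on $\Omega_q$ form an $(N,p)$-system with $p=2/q>N^{-1/\ell}$. Thus $\Delta\le\epsilon p/(108N)$.

For any $k$ concepts, some selected index $a$ is associated with none of them. On $\Omega_q\times\{0,1\}$, a monomial of degree at most $t$ in these concepts is a function of $b$ and of at most $t$ functions $\psi_{a'}$ with $a'\ne a$. It is independent of $\psi_a$, and hence orthogonal to it. By linearity the same holds for every rule of degree $t$ in these concepts, and Lemma 3.1 applies. □

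## 4. Coin Rules of Optimal Size

We now show that Theorem 3.2 is tight.

**Theorem 4.1.** *For every $0<\delta<1$, every class $\mathscr C$ can be learned with size*

$$k=O\Big(\min\big\{\epsilon/\Delta,\ \sqrt{d^*\epsilon/\Delta}\big\}\Big),$$

*where the constant is absolute. The following sample sizes suffice:*

*(a) $\tilde O(k\ln|\mathscr C|/\Delta^2)$ against the malicious adversary, if $\mathscr C$ is finite;*

*(b) $\tilde O\big((kd+(k+1)^{d^*})/\Delta^2\big)$ against the malicious adversary;*

*(c) $\tilde O(kd/\Delta^2)$ against the KL-adversary.*

Take $n=\lfloor(d^*-1)/2\rfloor$ or $n=2^{d-4}$ in Theorem 3.2, and recall that $d^*<2^{d+1}$ (Lemma A.1). Together with Theorem 3.3, this gives the following.

**Corollary 4.2.** *Let $\delta\le\Delta/\epsilon$. Against each of the three adversaries, the least size that permits learning is*

- *$\Theta(\min\{\epsilon/\Delta,\sqrt{d^*\epsilon/\Delta}\})$ for the worst class of dual VC dimension at most $d^*$, if $d^*\ge3$;*
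- *$\Theta(\min\{\epsilon/\Delta,\sqrt{2^d\epsilon/\Delta}\})$ for the worst class of VC dimension at most $d$, if $d\ge4$;*
- *$\Theta(\sqrt{\epsilon/\Delta})$ for $\mathscr I_2$.*

The proof of Theorem 4.1 starts from a good mixture of arbitrarily many concepts. Subsection 4.1 approximates a mixture by a function of $2n$ concepts with variance $O(d^*/n^2)$. Simply substituting this approximation could cost as much as its standard deviation, which is too much. Subsection 4.2 shows how to pay only the variance. Subsection 4.3 passes from the sample to the distribution.

### 4.1. Estimating a Mixture from Few Concepts

Regard an instance $x$ as the function $C\mapsto C(x)$ on $\mathscr C$. These functions form a class of VC dimension $d^*$. Given concepts $C_1,\dots,C_n$ and a further concept $C$, we define a guess $\widehat C(x)$ for $C(x)$. If $C_1(x),\dots,C_n(x)$ are all equal, the guess is their common value. Otherwise it is the output of the predictor of Lemma A.2. The guess uses the identity of $C$, but it depends on $x$ only through $C_1(x),\dots,C_n(x)$. When $n<d^*+2$, we use the trivial guess $\widehat C\equiv0$ instead.

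Let $\mu$ be a finitely supported distribution on $\mathscr C$, with mean $\bar f=\mathbf E_{C\sim\mu}C$. Draw $C_1,\dots,C_n,C'_1,\dots,C'_n$ independently from $\mu$, form the guesses from $C_1,\dots,C_n$, and put

$$\tilde f=\mathbf E_{C\sim\mu}\widehat C+\frac1n\sum_{j=1}^n\big(C'_j-\widehat{C'_j}\big). \tag{3}$$

Every realization of $\tilde f$ is a function of the values of $2n$ concepts.

**Lemma 4.3.** *Let $L\ge\min\{d^*+2,n\}$, fix $x$, and put $\xi=\tilde f(x)-\bar f(x)$ and $V=L\min\{1/n,\bar f(x),1-\bar f(x)\}$. Then*

$$\mathbf E\,\xi=0,\qquad\mathbf E\,\xi^2\le V/n,\qquad\mathbf E\,\xi^4\le4V/n^2 .$$

PROOF. Condition on $C_1,\dots,C_n$. Then $\xi$ is the average of $n$ independent centered copies of $W=C(x)-\widehat C(x)$, where $C\sim\mu$. Let $v\le1$ be the conditional variance of $W$. The centered copies are bounded by $2$. So $\xi$ has conditional mean $0$, second moment $v/n$, and fourth moment at most

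$$\frac{4nv+3n(n-1)v^2}{n^4}\le\frac{4v}{n^2}.$$

It remains to show that $\mathbf Ev\le V$. If $n<d^*+2$, then $v=\bar f(x)(1-\bar f(x))$ and $L\ge n$, which suffices.

Otherwise, use $\mathbf Ev\le\Pr\{\widehat C(x)\ne C(x)\}$. Take any $n+1$ concepts and guess the value of each at $x$ from the other $n$. If all $n+1$ values agree, no guess is wrong. In any case, at most $d^*$ wrong guesses come from the predictor, and at most two come from the rule for equal values. By exchangeability,

$$\mathbf Ev\le\frac{d^*+2}{n+1}\Pr\{\text{the }n+1\text{ values are not all equal}\}.$$

The last probability is at most $\min\{1,(n+1)\bar f(x),(n+1)(1-\bar f(x))\}$. □

### 4.2. A Small Rule That Is Good on the Sample

Let

$$G(u)=\min\{1,\max\{0,2u-\tfrac12\}\}.$$

Our hypothesis will be $F=G\circ f$ for a real-valued function $f$. The next statement holds for every sample, however it was produced.

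**Proposition 4.4.** *Let $n_0=2^I$ for an integer $I\ge 0$, let $L=\min\{d^*+2,n_0\}$, and suppose that $\gamma=2^{16}L/n_0^2\le1$. Let $(x_1,y_1),\dots,(x_m,y_m)$ be a sample and let $\nu>0$. Suppose that the set $\mathscr K$ of concepts with at most $\nu$ disagreements on the sample is nonempty. Then there is a convex combination $f$ of functions of the form (3), each with $n\le n_0$, such that $F=G\circ f$ has size $16n_0$ and*

$$\sum_{t:\,C(x_t)=y_t}|F(x_t)-y_t|\le\Big(\frac12+2\gamma\Big)\nu\qquad\text{for all }C\in\mathscr K. \tag{4}$$

PROOF. Equip $\mathbb R^m$ with the inner product $\langle u,v\rangle=\nu^{-1}\sum_tu_tv_t$ and its norm. The *error vector* $u(f)$ of a function $f$ has $t$th coordinate $f(x_t)$ if $y_t=0$, and $1-f(x_t)$ if $y_t=1$. It is affine in $f$. Since $G(1-u)=1-G(u)$, we have $|F(x_t)-y_t|=G(u(f)_t)$.

Let $U$ be the convex hull of the error vectors of the concepts in $\mathscr K$. It is a polytope in $[0,1]^m$, and every $e\in U$ satisfies $\sum_te_t\le\nu$ and $\|e\|\le1$.

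Define

$$w(u)=\begin{cases}0&u\le1/4,\\ 2-1/(2u)&1/4\le u\le3/4,\\ 4/3&u\ge3/4,\end{cases}\qquad\qquad\Phi(u)=\frac1\nu\sum_t\int_0^{u_t}w(z)\,dz .$$

The function $w$ is nondecreasing and $8$-Lipschitz. Hence $\Phi$ is convex, with gradient $w(u)$ taken coordinatewise. Put

$$\mathrm{gap}(u)=\max_{e\in U}\langle w(u),u-e\rangle .$$

For every real $u$ we have $G(u)=u\,w(u)$ and $(1-u)w(u)\le1/2$. On $[1/4,3/4]$ the latter inequality is equivalent to $(2u-1)^2\ge0$, and elsewhere it is immediate. For $e\in\{0,1\}$, therefore,

$$(1-e)G(u)\le e/2+w(u)(u-e).$$

Summing over the sample shows that (4) follows from $\mathrm{gap}(u(f))\le2\gamma$.

Call $u$ *$(B,\theta)$-stable* if

$$\Phi(u)-\Phi((1-\lambda)u+\lambda e)\le B+\theta\lambda\qquad\text{for all }\lambda\in[0,1],\ e\in U.$$

We alternate between two operations. The first gives a stable vector a small gap by adding a mixture with small weight. The second replaces that mixture by a function of few concepts and restores stability.

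**Claim 4.5 (Correction).** *If $u$ is $(B,\theta)$-stable and $\theta'>\theta\ge0$, there are $\bar u\in U$ and $0\le\Lambda\le\min\{1,B/(\theta'-\theta)\}$ such that $u^*=(1-\Lambda)u+\Lambda\bar u$ satisfies $\mathrm{gap}(u^*)\le\theta'$.*

PROOF. Choose $(\Lambda,\bar u)\in[0,1]\times U$ to minimize $\Phi((1-\Lambda)u+\Lambda\bar u)+\theta'\Lambda$. Comparison with $\Lambda=0$ gives

$$\theta'\Lambda\le\Phi(u)-\Phi(u^*)\le B+\theta\Lambda,$$

which is the bound on $\Lambda$. For $e\in U$ and $\lambda\in[0,1]$, the vector $(1-\lambda)u^*+\lambda e$ is also feasible, with weight $\Lambda+\lambda(1-\Lambda)$. Differentiating the objective at $\lambda=0$ yields $\langle w(u^*),e-u^*\rangle+\theta'(1-\Lambda)\ge0$. □

**Claim 4.6 (Rounding).** *Let $u^*=(1-\Lambda)u+\Lambda\bar u$ with $\bar u\in U$ and $\Lambda\in[0,1]$. Suppose that $\|u^*\|\le3$ and $\mathrm{gap}(u^*)\le\theta$. For each $n\le n_0$ there is a convex combination $f^\circ$ of four functions of the form (3) such that $u'=(1-\Lambda)u+\Lambda u(f^\circ)$ is $(2^{12}\Lambda^2L/n^2,\theta)$-stable and $\|u'-u^*\|\le\Lambda\sqrt{L/n}$.*

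PROOF. Choose a finitely supported $\mu$ on $\mathscr K$ whose mean has error vector $\bar u$. Let $\tilde f$ be given by (3), and put $\xi=u(\tilde f)-\bar u$. Lemma 4.3 gives $\mathbf E\xi=0$ and

$$\mathbf E\xi_t^2\le L/n^2,\qquad\mathbf E\xi_t^4\le4L\bar u_t/n^2,\qquad\mathbf E\|\xi\|^2\le L/n .$$

Consider the convex function

$$R(\xi)=\Phi(u^*+\Lambda\xi)-\Phi(u^*)-\Lambda\langle w(u^*),\xi\rangle .$$

Coordinate $t$ contributes at most $4\Lambda^2\xi_t^2/\nu$ to $R$. Since $\|u^*\|\le3$, at most $576\nu$ coordinates have $u_t^*>1/8$. Any other coordinate contributes nothing unless $\xi_t>1/8$, so it contributes at most $256\Lambda^2\xi_t^4/\nu$. Hence

$$\mathbf ER(\xi)\le(4\cdot576+256\cdot4)\Lambda^2L/n^2\le2^{12}\Lambda^2L/n^2=:B .$$

Apply Carathéodory's theorem to the random point $(\langle w(u^*),\xi\rangle,R(\xi),\|\xi\|^2)\in\mathbb R^3$. Its mean is a convex combination of four of its values. Let $f^\circ$ and $\xi^\circ$ be the same combination of the corresponding realizations of $\tilde f$ and $\xi$. By linearity and convexity,

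$$\langle w(u^*),\xi^\circ\rangle=0,\qquad R(\xi^\circ)\le B,\qquad\|\xi^\circ\|^2\le L/n .$$

Since $u'=u^*+\Lambda\xi^\circ$, this gives the bound on $\|u'-u^*\|$ and also $\Phi(u')\le\Phi(u^*)+B$. On the other hand, for $e\in U$ and $\lambda\in[0,1]$, convexity gives

$$\Phi((1-\lambda)u'+\lambda e)\ge\Phi(u^*)+\big\langle w(u^*),(1-\lambda)\Lambda\xi^\circ+\lambda(e-u^*)\big\rangle\ge\Phi(u^*)-\theta\lambda .$$

Thus $u'$ is $(B,\theta)$-stable. □

The two operations are combined in Figure 1.

> **Initialization.** Put $n_i=n_0/2^i$ and $\theta_i=\gamma(1-2^{-i})$. Let $f_{-1}=0$ and $\Lambda_0=1$, and let $\bar u_0$ minimize $\Phi$ on $U$.
>
> **For** $i=0,\dots,I$:
> 1. If $i\ge1$, obtain $\Lambda_i$ and $\bar u_i$ from Claim 4.5, applied to $u(f_{i-1})$ with $\theta=\theta_{i-1}$ and $\theta'=\theta_i$.
> 2. Obtain $f_i^\circ$ from Claim 4.6, applied to $u_i^*=(1-\Lambda_i)u(f_{i-1})+\Lambda_i\bar u_i$ with $n=n_i$ and $\theta=\theta_i$.
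> 3. Put $f_i=(1-\Lambda_i)f_{i-1}+\Lambda_if_i^\circ$.
>
> **Output** $F=G\circ f_I$.

*Fig. 1. Construction of the coin rule in Proposition 4.4.*

We show by induction that

$$\Lambda_i\le8^{-i},\qquad\mathrm{gap}(u_i^*)\le\theta_i,\qquad\|u_i^*\|\le3-2^{1-i}.$$

For $i=0$ this holds because $u_0^*=\bar u_0$ minimizes $\Phi$ on $U$. Suppose that it holds for $i$. By Claim 4.6, $u(f_i)$ is $(B_i,\theta_i)$-stable with

$$B_i=2^{12}\,64^{-i}L/n_i^2=\gamma\,16^{-(i+1)}.$$

Since $L\le n_0$, we also have $\|u(f_i)-u_i^*\|\le8^{-i}2^{i/2}\le2^{-i}$, and so $\|u(f_i)\|\le3-2^{-i}$. As $\theta_{i+1}-\theta_i=\gamma2^{-(i+1)}$, Claim 4.5 gives $\Lambda_{i+1}\le8^{-(i+1)}$ and $\mathrm{gap}(u_{i+1}^*)\le\theta_{i+1}$. Moreover, $\|u_{i+1}^*\|\le\max\{\|u(f_i)\|,1\}\le3-2^{-i}$. This completes the induction.

The final vector $u=u(f_I)$ has norm at most $3$ and is $(B_I,\gamma)$-stable, where $B_I=\gamma/(16n_0^4)\le\gamma^2/256$. For $e\in U$ we have $\|u-e\|\le4$. The Lipschitz bound on $w$ then gives

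$$\lambda\langle w(u),u-e\rangle-64\lambda^2\le\Phi(u)-\Phi((1-\lambda)u+\lambda e)\le\gamma^2/256+\gamma\lambda .$$

Taking $\lambda=\gamma/128$ yields $\mathrm{gap}(u)\le2\gamma$, which proves (4). Round $i$ introduces at most $8n_i$ concepts, so fewer than $16n_0$ are used in total. □

### 4.3. Proof of Theorem 4.1

Let $n_0$ be the least power of two for which the number $\gamma$ of Proposition 4.4 is at most $\Delta/(32\epsilon)$. Then $\gamma\le1$, and $k=16n_0$ has the stated order. Put $\alpha=\Delta/8$.

Suppose that, before a sample of size $m$ is drawn, we have a subclass $\mathscr C'\subseteq\mathscr C$ containing a concept $C'$ with $D(C'\ne C)\le\alpha/2$. The learner applies Proposition 4.4 to $\mathscr C'$ with $\nu=(\eta+2\alpha)m$. If $\mathscr K$ is empty, it outputs any concept.

Let $\mathscr B$ consist of $\mathscr C'$ and all guesses $\widehat H$ with $H\in\mathscr C'$, formed from at most $n_0$ members of $\mathscr C'$. By (3), the function $f$ constructed by the learner has the form $p_1+p_2-p_3$ with $p_1,p_2,p_3$ in the convex hull of $\mathscr B$. Suppose that $\mathscr B$ induces at most $e^\Gamma$ labelings on any $m$ points, and that $m$ is at least a sufficiently large constant times $(\Gamma+\ln(6/\delta))/\alpha^2$. Then the following hold together with probability at least $1-\delta/2$.

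*Condition 1.* At most $(\eta+\alpha)m$ examples are marked.

*Condition 2.* $C'$ disagrees with at most $\alpha m$ unmarked examples.

*Condition 3.* For every $f$ of the above form, $F=G\circ f$ satisfies

$$(1-\eta)\,\mathrm{err}(F)\le\frac1m\sum_{t\text{ unmarked}}|F(x_t)-C(x_t)|+\alpha .$$

The first two follow from Hoeffding's inequality. The third is Lemma A.3, applied to the original instances and their marks, with loss zero on marked examples. None of the conditions involves the adversary's replacements.

Conditions 1 and 2 imply $C'\in\mathscr K$. Using (4) for $C'$, Conditions 2 and 3, and the inequality $\eta+2\alpha\le2\epsilon$, we get

$$(1-\eta)\,\mathrm{err}(F)\le\Big(\frac12+2\gamma\Big)(\eta+2\alpha)+2\alpha\le\frac\eta2+3\alpha+4\gamma\epsilon\le\frac{\eta+\Delta}2 .$$

By (1), $\mathrm{err}(F)<\epsilon$. It remains to choose $\mathscr C'$ and to bound $\Gamma$.

For (a), take $\mathscr C'=\mathscr C$. A member of $\mathscr B$ is specified by at most $n_0+1$ concepts, so $\Gamma=O(k\ln|\mathscr C|)$.

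For (b), again take $\mathscr C'=\mathscr C$. A member of $\mathscr B$ is a Boolean function of $n_0$ concepts. By Lemma A.1, these concepts have at most $(m+1)^{dn_0}$ joint restrictions to $m$ points, and each joint restriction splits the points into at most $(n_0+1)^{d^*}$ cells. Thus we may take $\Gamma=dn_0\ln(m+1)+(n_0+1)^{d^*}$.

For (c), first draw $m$ additional examples. Let $\mathscr C'$ contain one concept for each labeling that $\mathscr C$ induces on their instances. One member $C'$ agrees with the target on all these instances, and in particular on the unmarked ones. Since $\eta\le1/3$, Hoeffding's inequality and Lemma A.4 give $D(C'\ne C)\le\alpha/2$ with probability at least $1-\delta/2$, for $m$ of the stated order. Against the KL-adversary, $\mathscr C'$ is independent of the instances and marks drawn afterwards, so the preceding argument applies conditionally on it. As $|\mathscr C'|\le(m+1)^d$, the count used for (a) gives $\Gamma=O(kd\ln(m+1))$. □

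## 5. Summary

Table I collects the results.

*Table I. Size needed at noise rate $\eta_{\rm rand}-\Delta$, for $\epsilon\le1/4$ and $\delta\le\Delta/\epsilon$.*

| Target class | Rules | Size |
|---|---|---|
| Worst class of dual VC dimension at most $d^*$, $d^*\ge3$ | arbitrary | $\Theta(\min\{\epsilon/\Delta,\sqrt{d^*\epsilon/\Delta}\})$ |
| Worst class of VC dimension at most $d$, $d\ge4$ | arbitrary | $\Theta(\min\{\epsilon/\Delta,\sqrt{2^d\epsilon/\Delta}\})$ |
| Unions of two intervals | arbitrary | $\Theta(\sqrt{\epsilon/\Delta})$ |
| Class of Theorem 3.4 | arbitrary | $O_{t,\ell}(\sqrt{\epsilon/\Delta})$ |
| Class of Theorem 3.4 | degree $t$ | $\Omega((\epsilon/\Delta)^{\ell/(\ell+1)})$ |

Three questions remain. The condition $\delta\le\Delta/\epsilon$ costs the learner only a logarithmic factor in sample size, but our lower bounds need small $\delta$, and we do not know the optimal size for constant $\delta$. We also do not know whether the term $(k+1)^{d^*}$ in Theorem 4.1(b) is necessary. Finally, our learner may inspect many more concepts during training than its hypothesis evaluates. It is open whether $O(\sqrt{d^*\epsilon/\Delta})$ calls to a minimum disagreement oracle suffice.

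## Appendix A. Combinatorial and Statistical Tools

**Lemma A.1** [Sauer 1972; Assouad 1983]. *A class of VC dimension $d$ induces at most $\sum_{i\le d}\binom mi\le(m+1)^d$ labelings on $m$ points. Consequently, the union of two classes of VC dimension at most $d$ has VC dimension at most $2d+1$. Moreover, $d^*<2^{d+1}$.*

**Lemma A.2** [Haussler et al. 1994]. *For every Boolean class of VC dimension $v$ there is a deterministic predictor, invariant under reordering of its training examples, with the following property. For any sequence of $n+1$ points labeled by a member of the class, there are at most $v$ indices $j$ such that the $j$th label is predicted incorrectly from the other $n$ examples.*

**Lemma A.3.** *Let $\mathscr B$ be a Boolean class that induces at most $e^\Gamma$ labelings on any $m$ points. Let $Z_1,\dots,Z_m$ be independent copies of a random variable $Z$ that determines an instance $x(Z)$. For each $z$, let $\mathrm{loss}(z,\cdot):\mathbb R\to[0,1]$ be $2$-Lipschitz. With probability at least $1-\delta$, every $f=p_1+p_2-p_3$ with $p_1,p_2,p_3$ in the convex hull of $\mathscr B$ satisfies*

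$$\mathbf E\,\mathrm{loss}(Z,f(x(Z)))\le\frac1m\sum_t\mathrm{loss}(Z_t,f(x(Z_t)))+12\sqrt{\frac{2\Gamma}m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

PROOF. We use standard properties of Rademacher averages [Mohri et al. 2018, Chapters 3 and 5]. By Massart's lemma, $\mathscr B$ and its convex hull have Rademacher average at most $\sqrt{2\Gamma/m}$. Passing to the functions $f$ multiplies this by at most $3$, and the contraction inequality costs a further factor $2$. With probability at least $1-\delta$, the uniform deviation is at most twice the resulting average plus $\sqrt{\ln(1/\delta)/(2m)}$. □

**Lemma A.4** [Blumer et al. 1989]. *For a class of VC dimension $d$ and $0<\alpha\le1/2$, a noise-free sample of size $O((d\ln(1/\alpha)+\ln(1/\delta))/\alpha)$ ensures, with probability at least $1-\delta$, that every consistent concept has error at most $\alpha$.*
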